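# Lower bounds for regularized factorization-free SQP

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized SQP method of Arreckx and Orban computes steps by shifting a quasi-definite system to least-squares form and running LSMR from zero. We determine the cost of this design for full steps in exact arithmetic. With bounded, uniformly positive definite quasi-Newton matrices and geometrically decreasing regularization parameters, reducing the optimality residual by a factor $\epsilon$ takes $\Omega(\log^2(1/\epsilon))$ Jacobian-vector products on a large, well-conditioned quadratic program, whatever the stopping rule for LSMR. The bound is attained, and another starting vector lowers the cost on that problem to $O(\log(1/\epsilon))$. With positive definite exact Hessians and vanishing regularization, the best dimension-independent convergence exponent per product is half the Chebyshev exponent. The matching upper bound needs no constraint qualification.

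We also obtain sharp orders for convergent sequences when the regularization parameter is the residual norm. The order $1+\beta_2$ claimed for the published stopping test, with parameter $0<\beta_2\le1$, fails on a two-variable example. With positive definite exact Hessians, the correct order is $\frac12+\beta_2$ if $\beta_2>\frac12$, and convergence can be linear otherwise. With exact solves, uniformly positive definite matrices limit the R-order to $\sqrt2$ if the Hessian of the Lagrangian is negative semidefinite.

**Keywords:** Stabilized SQP, factorization-free method, LSMR, lower complexity bound, order of convergence

## 1 Introduction

This paper concerns iterative methods for

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives and the Jacobian of $c$ is accessed through products with vectors. Arreckx and Orban [1] solve (1) by a regularized sequential quadratic programming (SQP) method. Its factorization-free version uses a positive definite Hessian approximation and shifts the multiplier step, so that each linear system becomes a least-squares problem suitable for LSMR [7]. Our aim is to find how fast the full-step phase of this method can be made by tuning the stopping rule and the regularization parameter $\delta_k$.

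The shift divides the constraint residual by $\delta_k$, and LSMR has to undo that amplification at every outer iteration. One might hope that the adaptivity of LSMR, or the information in a quasi-Newton matrix, would make this cheap. We prove that it does not, as long as the number of constraints exceeds the total iteration count.

For bounded, uniformly positive definite quasi-Newton matrices, every stopping rule needs $\Omega(\sum_k\ln(1/\delta_k))$ products on one explicit quadratic program. If $\delta_k$ decreases geometrically, this is $\Omega(\ln^2(1/\epsilon))$, where $O(\ln(1/\epsilon))$ would suffice (Theorem 1). With positive definite exact Hessians and small $\delta_k$, the loss is a constant factor that we compute. It is two for the best stopping rule, and three for the tightest test allowed in [1] (Theorems 2 and 3). Changing the initial LSMR iterate removes both losses.

The same amplification affects the local analysis of [1]. We show that the orders stated there in Theorems 6 and 7 and Corollaries 3 and 4 do not hold for the stopping test as written, and we give the sharp replacement (Theorems 4 and 5). Tightening the test repairs those statements, but it does not escape the lower bounds above. Nor do exact solves escape the limit of $\sqrt2$ that uniform positive definiteness imposes on the R-order for square nonsingular systems (Theorem 6).

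### Related Work

Stabilized SQP is due to Wright [17]. Its fast local convergence without a constraint qualification is established in [6, 9], and a quasi-Newton version is analyzed in [5]. The authors of [18] recently showed that the primal sequence need not converge Q-superlinearly. Examples of two-step convergence for classical reduced-Hessian SQP appear in [2, 19]. These results count outer iterations, as does the theory of inexact Newton methods [3]. The recent papers [14, 15] give global lower and upper complexity bounds for nonconvex problems, whereas we count products near a solution.

Least-squares methods for quasi-definite systems are developed in [13], and methods that accept a general right-hand side without a shift are proposed in [10]. We are not aware of an earlier lower bound on the cost of the shift.

We borrow several classical ideas. The optimality of the Chebyshev rate, and chain problems that reveal one coordinate per product, go back to [11, 12]. Bounding the norm of a polynomial by its geometric mean is Szegő's argument [16]; see [4] for potential theory in Krylov methods. Control of residual polynomials near the origin is standard for ill-posed problems [8]. What we add is that each outer iteration of [1] forces a factor of about $1/\delta_k$ into these estimates, and that the factors accumulate.

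### Notation

Norms are Euclidean, and $\|u\|_H^2:=u^THu$. We write $w=(x,y)$, $L(w):=f(x)-c(x)^Ty$ and $F(w):=(\nabla_xL(w),c(x))$. At the iterate $w_k$, the constraints, their Jacobian and $\nabla_xL$ are denoted $c_k$, $J_k$ and $\nabla L_k$. We set $\ell_k:=\ln(1/\delta_k)$, and drop the index $k$ when a single iteration is discussed. The coordinate vectors are $e_i$, and $E_i:=\operatorname{span}(e_1,\dots,e_i)$, with $E_0:=\{0\}$. Statement numbers in [1] refer to the report of January 2018.

Section 2 describes the iteration. Section 3 contains the lower bounds on products, and Section 4 the upper bounds for nonlinear problems. Orders of convergence are the subject of Section 5, and Section 6 discusses the scope of the results.

## 2 The shifted system and the algorithm

Given $H_k\succ0$ and $\delta_k\in(0,1]$, the regularized SQP step solves

$$\begin{bmatrix}H_k&J_k^T\\J_k&-\delta_kI\end{bmatrix}\begin{bmatrix}\Delta x\\-\Delta y\end{bmatrix}=-\begin{bmatrix}\nabla L_k\\c_k\end{bmatrix}. \tag{2}$$

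In [1], the substitution $z=\Delta y+c/\delta$ turns (2) into

$$\underset{z}{\text{minimize}}\ \tfrac12\|J^Tz+b\|_{H^{-1}}^2+\tfrac12\delta\|z\|^2,\qquad b:=-\nabla L-J^Tc/\delta. \tag{3}$$

An approximate solution $z$ defines

$$\Delta y=z-c/\delta,\qquad \Delta x=H^{-1}(J^T\Delta y-\nabla L), \tag{4}$$

so the first block of (2) holds exactly. With $S:=JH^{-1}J^T$ and $A:=S+\delta I$, the residual of the second block is

$$r:=c+J\Delta x+\delta\Delta y=Az+JH^{-1}b=A\Delta y+c-JH^{-1}\nabla L. \tag{5}$$

If the constraints are affine and $JH^{-1}\nabla L=0$, then $c_{k+1}=c_k+S\Delta y$, and (5) gives

$$Ac_{k+1}=\delta c_k+Sr. \tag{6}$$

We consider two initial LSMR iterates.

- The *zero start* $z^0=0$ is that of [1]. Its residual is $r^0=JH^{-1}b$.
- The *corrected start* $z^0=c/\delta$ corresponds to $\Delta y=0$. Its residual is $r^0=c-JH^{-1}\nabla L$. It amounts to running LSMR on (3), written as a stacked least-squares problem in $\Delta y$.

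LSMR is equivalent to MINRES on the normal equations [7, 13]. Its $j$-th iterate therefore satisfies

$$r^j=P_j(A)r^0,\qquad z^j=z^0+A^{-1}(P_j(A)-I)r^0, \tag{7}$$

where $P_j$ minimizes $\|P(A)r^0\|$ over polynomials of degree at most $j$ with $P(0)=1$. We assume exact arithmetic, and stop at the latest when $r^j=0$. The $P_j$ are orthogonal for the inner product $(r^0)^TP(A)AQ(A)r^0$, which gives two standard facts:

- **(P1)** $P_j$ has degree $j$, and its zeros lie in $[\lambda_{\min}(A),\lambda_{\max}(A)]$.
- **(P2)** $(r^j)^TAr^0=0$ for $j\ge1$.

**Algorithm 1** Full-step iteration

1. Choose $H_k\succ0$ and $\delta_k\in(0,1]$.
2. Perform $j_k\ge0$ iterations of LSMR on (3), and form the step (4).
3. Set $w_{k+1}=w_k+(\Delta x,\Delta y)$, increase $k$ by one and repeat.

With the zero start, this is the factorization-free method of [1] when its extrapolation steps are accepted. Each LSMR iteration needs one product with $J$ and one with $J^T$, and forming $r^0$ needs another pair. We therefore measure work by

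$$d_k:=j_k+1,\qquad D_N:=d_0+\dots+d_{N-1}.$$

The first $N$ iterations use between $2D_N$ and $2D_N+O(N)$ products.

The choice of $j_k$ is arbitrary unless we say that one of the following tests is used. In that case LSMR returns the first iterate that passes it.

**Termination Test 1** *For given $\mu>0$ and $p>0$, $\ \|r\|\le\mu\,\delta^p\,\|b\|_{H^{-1}}$.*

**Termination Test 2** *$\|r\|\le\delta^2\ln(1/\delta)$.*

Because $\|r\|_{\delta^{-1}I}=\delta^{-1/2}\|r\|$, the test in [1, (31)] is Termination Test 1 with

$$p=\tfrac12+\beta_2,\qquad 0\le\beta_2\le1. \tag{8}$$

Given $0<\sigma_-<\sigma_+$, define

$$q:=\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-},\qquad \nu:=\ln(1/q).$$

The scaled Chebyshev polynomial $C_j$ of degree $j$ satisfies $C_j(0)=1$ and

$$|C_j|\le2q^j\ \text{ on }[\sigma_-^2+\delta,\sigma_+^2+\delta],\qquad |C_j|\le1\ \text{ on }[0,\sigma_-^2+\delta]. \tag{9}$$

## 3 Lower bounds on the number of products

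### 3.1 Quasi-Newton approximations

Let $s_i:=x_{i+1}-x_i$ and $t_i:=\nabla_xL(x_{i+1},y_{i+1})-\nabla_xL(x_i,y_{i+1})$.

**Assumption 3.1** *There is $M\ge1$ such that $M^{-1}I\preceq H_k\preceq MI$ for all $k$. For some scalar $h_k$, the range of $H_k-h_kI$ lies in $\operatorname{span}\{s_i,t_i: i<k\}$.*

The first part is [1, Assumption 4.3]. The second holds for Broyden-class updates of a scaled identity, with full or limited memory, and for the damped update of [1].

Let $G$ be the $m\times m$ lower bidiagonal matrix with $2$ on the diagonal and $1$ below it. Let $T$ be the $m\times m$ tridiagonal matrix with $1$ on the diagonal and $\frac14$ beside it. For $\tau>0$ and $x=(v,\xi)\in\mathbb R^m\times\mathbb R^m$, consider

$$\text{minimize}\ \ \tfrac12\|v\|^2+\tfrac12\xi^TT\xi-\tau e_1^T\xi\quad\text{subject to}\quad Gv+\tau e_1=0. \tag{10}$$

The singular values of $G$ lie in $[1,3]$ and the eigenvalues of $T$ in $[\frac12,\frac32]$. We start from $w_0=0$, so that $\|F(w_0)\|=\sqrt2\,\tau$. A small $\tau$ places $w_0$ as close to the solution as desired.

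**Theorem 1 (Quasi-Newton matrices)** *Apply Algorithm 1 with the zero start to (10), under Assumption 3.1, with any $\delta_k\in(0,1]$ and any $j_k$. Suppose that $D_N<m$ and $\|F(w_N)\|\le\epsilon\|F(w_0)\|$, where $0<\epsilon\le\frac12$. Then*

$$N\ge\log_5(1/\epsilon)-1\qquad\text{and}\qquad D_N\ge\frac1{\ln(5M^2)}\sum_{k<N}\ln\frac1{\delta_k}.$$

*In particular, if $\delta_k\le\alpha^k$ for some $\alpha\in(0,1)$, then $D_N=\Omega(\ln^2(1/\epsilon))$, with a constant that depends only on $\alpha$ and $M$.*

**Proof.** We show by induction that, for $k\le N$,

$$v_k,\,y_k\in E_{D_k},\qquad \xi_k\in E_k. \tag{11}$$

Then $c_k\in E_{D_k+1}$, and we let $\kappa_k$ be its component of index $D_k+1$. Clearly (11) holds for $k=0$, with $\kappa_0=\tau$. The induction step will also give

$$|\kappa_{k+1}|\ge(5M^2)^{-d_k}\,|\kappa_k|/\delta_k. \tag{12}$$

Fix $k<N$ and drop it from $D_k$, $\kappa_k$, $h_k$, $j_k$ and $d_k$. All indices used below are at most $D+d+1\le m$.

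The vector $\nabla L$ and all $s_i,t_i$ with $i<k$ lie in $U:=E_D\times E_{k+1}$. By Assumption 3.1 and symmetry, $H$ leaves $U$ invariant and equals $hI$ on $U^\perp\ne\{0\}$. Thus $0<h\le M$. For every $i>D$, the matrix $H^{-1}$ leaves $E_i\times E_{k+1}$ invariant and divides the $i$-th component of the first block by $h$. Since $J=[\,G\ \ 0\,]$, it follows that

$$u\in E_i,\ \ D<i<m\quad\Longrightarrow\quad Au\in E_{i+1},\ \ (Au)_{i+1}=(2/h)\,u_i. \tag{13}$$

In the same way, $r^0=-JH^{-1}\nabla L-Sc/\delta$ lies in $E_{D+2}$, and its component of index $D+2$ is $-(2/h)\kappa/\delta$.

Suppose $j\ge1$. By (7), $z=\pi(A)r^0$, where $\pi$ has degree $j-1$ and the same leading coefficient as $P_j$. Because $P_j(0)=1$ and $\lambda_{\max}(A)\le9M+1\le10M$, property (P1) shows that this coefficient has modulus at least $(10M)^{-j}$. By (13), $\Delta y=z-c/\delta$ lies in $E_{D+d}$ and

$$|\Delta y_{D+d}|\ge\Big(\frac2{10Mh}\Big)^j\frac{|\kappa|}\delta\ge(5M^2)^{-j}\,\frac{|\kappa|}\delta .$$

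Both conclusions also hold for $j=0$, where $\Delta y=-c/\delta$.

By (4), $\Delta x\in E_{D+d}\times E_{k+1}$, which proves (11) for $k+1$. Moreover, $\kappa_{k+1}=\Delta v_{D+d}=(2/h)\Delta y_{D+d}$, which proves (12).

Multiplying the inequalities (12), we obtain

$$\tau\ge\|c_N\|\ge\tau\,(5M^2)^{-D_N}\prod_{k<N}\delta_k^{-1}.$$

This is the bound on $D_N$.

To bound $N$, define $a\in E_{N+1}$ by $a_1=1$ and $a_{i+1}=-4a_i-a_{i-1}$ for $1\le i\le N$, with $a_0=0$. Then $|a_i|\le5^{i-1}$, so $\|a\|\le2\cdot5^N$. Also, $Ta$ is orthogonal to $E_N$, which contains $\xi_N$. Hence

$$\tau=|a^T(T\xi_N-\tau e_1)|\le2\cdot5^N\|F(w_N)\|\le5^{N+1}\epsilon\,\tau.$$

Finally, $\delta_k\le\alpha^k$ gives $\sum_{k<N}\ell_k\ge\frac12N(N-1)\ln(1/\alpha)$. □

The condition $\delta_k\le\alpha^k$ holds for the rule implemented in [1, Section 6] until its floor $\delta_{\min}$ is reached. It also holds for $\delta_k=\|F(w_k)\|\le1$ if each step reduces the residual by a fixed factor.

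The next result shows that the bound is attained and that it is caused by the zero start.

**Proposition 1** *Apply Algorithm 1 to (10) with $H_k=I$ and $\delta_k\le\frac14$. Each iteration at least halves $\|F\|$ if either*

1. *the zero start is used with $j_k=\lceil\log_2(72/\delta_k)\rceil$, or*
2. *the corrected start is used with $j_k=3$.*

*For $\delta_k=\alpha^k/4$, the work needed to reduce $\|F\|$ by a factor $\epsilon$ is $O(\ln^2(1/\epsilon))$ in the first case, and at most $4\lceil\log_2(1/\epsilon)\rceil$ in the second.*

**Proof.** By (4), $\nabla_vL$ remains zero and $\nabla_\xi L$ is multiplied by $I-T$, whose norm is at most $\frac12$. By (6), $\|c_{k+1}\|\le\frac14\|c_k\|+\|r\|$. The spectrum of $S$ lies in $[1,9]$, so (9) gives $\|r^j\|\le2^{1-j}\|r^0\|$. In the first case $\|r^0\|\le9\|c_k\|/\delta_k$, and in the second $r^0=c_k$. In both, $\|r\|\le\frac14\|c_k\|$. □

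### 3.2 Exact second derivatives

Exact Hessians allow far fewer outer iterations, and a finer argument is needed to measure the loss. Fix $0<\sigma_-<\sigma_+$. The function

$$\lambda(u):=\tfrac14(\sigma_++\sigma_-)^2(1-qu)(1-q/u)$$

maps the unit circle onto $[\sigma_-^2,\sigma_+^2]$ and vanishes at $u=q$. Let $\omega$ be the image under $\lambda$ of the Poisson probability measure of the unit disk at the point $q$.

**Lemma 1** *Let $Q$ be a polynomial of degree at most $d$ with $Q(0)=1$. Then $\int\ln|Q|\,d\omega\ge-\nu d$. If also $Q'(0)=-1/\delta$, then*

$$\int\ln|Q|\,d\omega\ \ge\ -\nu d+\ln\frac{\sigma_-^2}{2d\delta}.$$

**Proof.** Write $Q(\lambda)=\prod_i(1-\lambda/\zeta_i)$ with $\zeta_i\in\mathbb C$. The function $u\,(1-\lambda(u)/\zeta_i)$ is a polynomial in $u$ that equals $q$ at $u=q$. The logarithm of its modulus is subharmonic, so

$$I_i:=\int\ln|1-\lambda/\zeta_i|\,d\omega\ge\ln q.$$

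Summing gives the first claim.

If $\sum_i1/\zeta_i=1/\delta$, some zero satisfies $|\zeta_i|\le d\delta$. Put $s:=\sigma_-^2/(d\delta)$. For that zero, $|1-\lambda/\zeta_i|\ge s-1$ on the support of $\omega$. Hence $\exp I_i\ge\max(q,s-1)\ge qs/2$, and the second claim follows. □

Let $\lambda_i\in(\sigma_-^2,\sigma_+^2)$ and $\omega_i>0$ be the nodes and weights of the $m$-point Gauss rule for $\omega$, which is exact up to degree $2m-1$. Consider

$$\underset{x\in\mathbb R^m}{\text{minimize}}\ \tfrac12\|x\|^2\quad\text{subject to}\quad Jx=0,\qquad J:=\operatorname{diag}(\sqrt{\lambda_i}). \tag{14}$$

For $\tau>0$, define the starting point by $(Jx_0)_i=\tau\sqrt{\omega_i}$ and $Jy_0=x_0$. We take $H_k=I$. This is the exact Hessian, and it is also what L-BFGS generates from the identity on this problem.

**Theorem 2 (Exact Hessians, lower bound)** *Apply Algorithm 1 with the zero start and $H_k=I$ to (14), and let $\eta\in(0,1)$. There is $\bar\delta>0$, independent of $m$, $\tau$ and $N$, such that the following hold whenever $D_N<m$ and $\delta_k\le\bar\delta$ for all $k<N$.*

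1. *For any choice of the $j_k$,*
$$\|F(w_N)\|\ge q^{(1/2+\eta)D_N}\|F(w_0)\|.$$
2. *If Termination Test 1 is used, and $\bar\delta$ is allowed to depend on $\mu$ and $p$,*
$$\|F(w_N)\|\ge q^{(1-1/p+\eta)D_N}\|F(w_0)\|.$$

**Proof.** Take $\bar\delta\le\min(1,\sigma_-^2/2)$. By (4), $\nabla L_k=0$ for all $k$. Thus $\|F(w_k)\|=\|c_k\|$ and $r^0=Sc_k/\delta_k$, where $S=J^2$. We bound $\Lambda:=\ln(\|c_0\|/\|c_N\|)$ in two ways. Below, $C$ depends only on $\sigma_\pm$.

By (7), $z=\pi(S)Sc_k/\delta_k$ for a polynomial $\pi$ of degree less than $j_k$. Hence $c_{k+1}=c_k+S\Delta y=Q_k(S)c_k$, where

$$Q_k(\lambda)=1-\lambda/\delta_k+\lambda^2\pi(\lambda)/\delta_k$$

has degree at most $d_k$. The product $Q:=Q_0\cdots Q_{N-1}$ has degree less than $m$. Exactness of the Gauss rule and Jensen's inequality give

$$\frac{\|c_N\|^2}{\|c_0\|^2}=\int Q^2\,d\omega\ge\exp\Big(2\sum_{k<N}\int\ln|Q_k|\,d\omega\Big).$$

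Lemma 1 now yields

$$\Lambda\le\sum_{k<N}\big(\nu d_k-\ell_k+\ln d_k+C\big). \tag{15}$$

The second bound limits the progress of one outer iteration. If $j_k\ge1$, then (6) and (P2) give

$$c_{k+1}^TA^2c_k=\delta_kc_k^TAc_k+\delta_kr^TAr^0=\delta_kc_k^TAc_k.$$

Therefore $\|c_{k+1}\|\ge\delta_k\sigma_-^2\|c_k\|/(4\sigma_+^4)$. This also holds if $j_k=0$, because then $\|c_{k+1}\|=\|(I-S/\delta_k)c_k\|\ge\|c_k\|$. Consequently,

$$\Lambda\le\sum_{k<N}(\ell_k+C). \tag{16}$$

Choose $C_\eta$ so that $\ln d\le\frac12\eta\nu d+C_\eta$ for all $d\ge1$. Adding (15) and (16) with weights $\frac12(1+\eta)$ and $\frac12(1-\eta)$, we find

$$\Lambda\le\sum_{k<N}\Big((\tfrac12+\eta)\nu d_k-\eta\ell_k+C+C_\eta\Big).$$

The first claim follows once $\eta\ln(1/\bar\delta)\ge C+C_\eta$.

For the second claim, (9) gives $\|r^j\|\le2\sigma_+q^j\|b\|$, so Termination Test 1 implies $\nu d_k\le p\ell_k+O(1)$. Given $\eta'\in(0,1)$, a small enough $\bar\delta$ thus ensures $\nu d_k\le(p+\eta')\ell_k$ and $\ln d_k+C\le\eta'\ell_k$. By (15),

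$$\Lambda\le\Big(1-\frac{1-\eta'}{p+\eta'}\Big)\nu D_N.$$

It remains to take $\eta'$ small. □

Under (8), the exponent $1-1/p$ equals $(2\beta_2-1)/(2\beta_2+1)$. It is $\frac13$ for the tightest admissible choice $\beta_2=1$, and zero for the implemented choice $\beta_2=\frac12$. For $\beta_2<\frac12$ it is negative, so the full steps leave the residual larger than it was at the start.

With the corrected start, we still have $c_{k+1}=Q_k(S)c_k$ with $Q_k(0)=1$ and $\deg Q_k\le d_k$. The first part of Lemma 1 then gives the classical bound $\|F(w_N)\|\ge q^{D_N}\|F(w_0)\|$.

## 4 Upper bounds without a constraint qualification

We now show that these exponents are attained on nonlinear and possibly degenerate problems. In this section, the constants in $O(\cdot)$ and the meaning of "small $\delta$" depend only on $M$, $\sigma_\pm$, $\mu$ and $p$. In particular, they do not depend on the dimensions.

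**Assumption 4.1** *At iteration $k$, $\delta_k=\|F(w_k)\|>0$ and, for some $M\ge1$:*

1. *$M^{-1}I\preceq H_k\preceq MI$;*
2. *the Jacobian of $F$ is $M$-Lipschitz on the ball of radius $1/M$ about $w_k$;*
3. *there is a feasible point within distance $M\delta_k$ of $x_k$;*
4. *every eigenvalue of $S_k$ lies in $[0,M\delta_k^2]\cup[\sigma_-^2,\sigma_+^2]$.*

Suppose that $w^*$ is a KKT point satisfying the second-order sufficient condition, that is, $\nabla^2_{xx}L(w^*)$ is positive definite on the null space of $J(x^*)$. Then $\|x-x^*\|\le C\|F(w)\|$ for some $C$ and all $w$ near $w^*$, with no constraint qualification [9]. This gives item 3. Under item 1, it also shows that $J_kH_k^{-1/2}$ and $J(x^*)H_k^{-1/2}$ differ by at most a multiple of $\delta_k$, which gives item 4 by Weyl's inequality. Thus, near $w^*$, items 2 to 4 follow from item 1 for suitable constants.

Let $\Pi$ be the spectral projector of $S$ for the eigenvalues in $[0,M\delta^2]$.

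**Lemma 2** *Let Assumption 4.1 hold with $\delta$ small. Then $\|b\|=O(1)$ and, for either start, $\|\Pi r^0\|=O(\delta^2)$. Every LSMR iterate with $\|r\|\le\delta$ gives a step such that $\|(\Delta x,\Delta y)\|=O(\delta)$ and*

$$\|F(w_{k+1})\|\le\|r\|+\|(H_k-\nabla_{xx}^2L(w_k))\Delta x\|+O(\delta^2). \tag{17}$$

**Proof.** Items 1 and 4 give $\|J\|=O(1)$, so $\|b\|\le\delta+\|J\|=O(1)$. Since $\|\Pi JH^{-1/2}\|^2=\|\Pi S\Pi\|\le M\delta^2$, we have $\|\Pi J\|=O(\delta)$. If $\bar x$ is the feasible point of item 3, then $c=J(x-\bar x)+O(\delta^2)$. Therefore the three vectors

$$\Pi c,\qquad \Pi JH^{-1}\nabla L,\qquad \Pi Sc/\delta$$

are $O(\delta^2)$, and so is $\Pi r^0$.

On the range of $\Pi$, the eigenvalues of $A$ lie in $[\delta,2\delta]$. By (P1), the zeros of $P_j$ are at least $\delta$, so $|P_j|\le1$ on that interval. Thus $\|\Pi r\|\le\|\Pi r^0\|$.

By (5), $A\Delta y=r-c+JH^{-1}\nabla L$. The right-hand side is $O(\delta)$, and its image under $\Pi$ is $O(\delta^2)$. Since $\|A^{-1}(I-\Pi)\|\le\sigma_-^{-2}$ and $\|A^{-1}\|\le1/\delta$, we get $\Delta y=O(\delta)$. Then (4) gives $\Delta x=O(\delta)$. Finally, Taylor's theorem, (4) and (5) yield

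$$F(w_{k+1})=\big((\nabla^2_{xx}L(w_k)-H)\Delta x,\ \ r-\delta\Delta y\big)+O(\delta^2),$$

which implies (17). □

**Theorem 3 (Accurate Hessians, upper bound)** *Let Assumption 4.1 hold, and suppose that $\|(H_k-\nabla^2_{xx}L(w_k))\Delta x\|\le M\delta_k^2$. Define $\chi$ as follows.*

| *Start* | *Termination test* | $\chi$ |
|---|---|---|
| *zero* | *Test 1 with $1<p\le(1+\sqrt5)/2$* | $1-1/p$ |
| *zero* | *Test 2* | $1/2$ |
| *corrected* | *Test 2* | $1$ |

*For each $\eta\in(0,\chi)$ there is $\bar\delta>0$, depending only on $\eta,M,\sigma_\pm,\mu,p$, such that $\delta_k\le\bar\delta$ implies*

$$\|F(w_{k+1})\|\le q^{(\chi-\eta)d_k}\|F(w_k)\|.$$

**Proof.** We compare $P_j$ with $C_j(\lambda)$ and, for $j\ge1$, with $(1-\lambda/\delta)C_{j-1}(\lambda)$. By (9),

$$\|r^j\|\le2q^j\|r^0\|+\|\Pi r^0\|, \tag{18}$$

$$\|r^j\|\le2\sigma_+^2\delta^{-1}q^{j-1}\|r^0\|+M\delta\|\Pi r^0\|. \tag{19}$$

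For small $\delta$, each test in the table implies $\|r\|\le\delta$. By Lemma 2, $\|F(w_{k+1})\|\le\|r\|+O(\delta^2)$. Let $\Gamma:=\ln(\|F(w_k)\|/\|F(w_{k+1})\|)$. We must show that $\Gamma\ge(\chi-\eta)\nu d$ for large $\ell$.

Under Test 2, $\Gamma\ge\ell-\ln\ell-O(1)$. The last term of (18) is at most $\frac12\delta^2\ell$ for small $\delta$. The zero start has $\|r^0\|=O(1)$, so $\nu d\le2\ell+O(1)$. The corrected start has $\|r^0\|=O(\delta)$, so $\nu d\le\ell+O(1)$. This settles the last two rows.

For Test 1, put $B:=\|b\|_{H^{-1}}$. Then $\|r^0\|\le\sigma_+B$ and, for some constant $C$,

$$\|\Pi r^0\|\le\min(C\delta^2,\ \sqrt M\,\delta B).$$

If $\mu\delta^pB\ge2C\delta^2$, then (18) gives $\nu d\le p\ell+O(1)$. Since $B=O(1)$, we also have $\Gamma\ge(p-1)\ell-O(1)$, as required.

Otherwise the accepted residual is $O(\delta^2)$, so $\Gamma\ge\ell-O(1)$. Because $p<2$, the last term of (19) is at most $\frac12\mu\delta^pB$ for small $\delta$. Hence $\nu d\le(p+1)\ell+O(1)$. This suffices, because $1/(p+1)\ge1-1/p$ when $p\le(1+\sqrt5)/2$. □

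If the hypotheses hold at every iteration and $\delta_0\le\bar\delta$, we obtain

$$\|F(w_N)\|\le q^{(\chi-\eta)D_N}\|F(w_0)\|.$$

Problem (14) satisfies them with $M$ independent of $m$. By Section 3.2, none of the three exponents can be increased. The first row covers every $\beta_2\in(\frac12,1]$ in (8).

## 5 Local convergence

We now fix the problem and let $k\to\infty$. Constants may depend on the problem.

**Assumption 5.1** *The iterates of Algorithm 1 converge to a KKT point $w^*$, and $\delta_k=\|F(w_k)\|>0$ for all $k$.*

We write $W:=\nabla^2_{xx}L(w^*)$.

### 5.1 Inexact system solves

The proofs of [1, Theorems 5 and 6] use the estimate $\|r\|=O(\delta_k^{1+\beta_2})$. However, $b$ need not tend to zero, and the test then gives only $\|r\|=O(\delta_k^{1/2+\beta_2})$. The following is what can be guaranteed.

**Theorem 4** *Let Assumption 5.1 and the second-order sufficient condition hold, and let the $H_k$ be bounded and uniformly positive definite. Suppose that either $H_k=\nabla^2_{xx}L(w_k)$ and $\beta_1:=1$, or*

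$$\|(H_k-W)\Delta x\|=O(\|\Delta x\|^{1+\beta_1})\quad\text{for some }\beta_1\in(0,1].$$

*If Termination Test 1 is used with $p>1$, then $\|w_k-w^*\|=\Theta(\delta_k)$, and $w_k\to w^*$ with Q-order at least $\min(1+\beta_1,p)$.*

**Proof.** Assumption 4.1 holds for large $k$. By Lemma 2, $\|r\|=O(\delta_k^p)$, the step is $O(\delta_k)$, and

$$\delta_{k+1}=O\big(\delta_k^p+\delta_k^{1+\beta_1}+\|w_k-w^*\|\,\delta_k\big). \tag{20}$$

Thus $\delta_{k+1}=o(\delta_k)$, and summing the steps gives $\|w_k-w^*\|=O(\delta_k)$. The reverse bound holds because $F$ is locally Lipschitz. Substitution in (20) completes the proof. □

In [1, Corollary 4], a Q-rate for the iterates themselves relies on $\|r\|=O(\delta_k^2)$. Theorem 4 does without that condition, because LSMR keeps $\Pi r$ of that size on its own. The next result shows that the order $p$ is sharp.

**Theorem 5** *Let $0<p<2$, $\mu>0$ and $\theta\in(0,1)$, and put $t:=\max(1,p)$. There is a problem with $n=m=2$, $c(x)=x$ and $W=I$, and there are starting points arbitrarily close to $w^*$, with the following property. With the zero start, exact Hessians, $\delta_k=\|F(w_k)\|$ and Termination Test 1, Algorithm 1 converges and*

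$$\delta_{k+1}=\Theta(\delta_k^t),\qquad\|w_k-w^*\|=\Theta(\delta_k).$$

*Every step multiplies $\|\nabla L\|+\|c\|$ by at most $\theta$.*

**Proof.** Let $\gamma:=\frac14\min(\mu,\theta)$ and $f(x):=\frac12\|x\|^2+\varphi(x)$, where, for $x=(\xi_1,\xi_2)$,

$$\varphi(x):=\begin{cases}\frac12\gamma\,\xi_1\xi_2(\xi_1+\xi_2)&\text{if }t=1,\\[2pt] \gamma\,\xi_1\xi_2\|x\|^t/(1+t)&\text{if }t>1.\end{cases}$$

The function $\varphi$ is smooth away from the origin and positively homogeneous of degree $2+t\ge3$. Its Hessian is therefore locally Lipschitz, and $w^*=0$, $W=I$. For a unit vector $u$, let $\psi(u):=|\det(u,\nabla^2\varphi(u)u)|$. Then $\psi=\gamma$ at $\pm e_1$ and $\pm e_2$.

Start from $x_0=R_0e_1$ and $y_0=\nabla f(x_0)$, with $R_0>0$ small. Write $x_k=R_ku_k$ with $\|u_k\|=1$. We show by induction that

$$0<R_k\le2^{-k}R_0,\qquad\|\nabla L_k\|\le R_k,\qquad|\psi(u_k)-\gamma|\le\gamma/4. \tag{21}$$

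This is clear for $k=0$. Assume (21), drop the index, and put $\rho:=R/\delta\in[1/\sqrt2,1]$. The constants below do not depend on $k$ or $R_0$. We have

$$S=H^{-1}=I-R^t\nabla^2\varphi(u)+O(R^{2t}),$$

and each of $b$, $r^0$ and $Ar^0$ equals $-\rho u+O(R)$. The test therefore fails at $j=0$.

The residual $r^1$ is the projection of $r^0$ onto the line orthogonal to $Ar^0$. Hence

$$\|r^1\|=\frac{|\det(r^0,Ar^0)|}{\|Ar^0\|}=\rho R^t\big(\psi(u)+O(R)\big),\qquad\frac{r^1}{\|r^1\|}=\pm u^\perp+O(R),$$

where $u^\perp$ is $u$ rotated by a right angle. Because $\psi(u)<\mu/2$, $R^t\le\delta^p$ and $\|b\|_{H^{-1}}=\rho+O(R)$, the test is passed at $j=1$.

By (5), $\Delta y=O(R)$ and $x_{k+1}=r^1-\delta\Delta y=r^1+O(R^2)$. Since $t<2$, for small $R_0$ we obtain

$$\tfrac12\gamma R^t\le R_{k+1}\le2\gamma R^t\le\tfrac12\theta R,\qquad u_{k+1}=\pm u^\perp+O(R^{2-t}). \tag{22}$$

By (4),

$$\nabla L_{k+1}=\nabla\varphi(x_{k+1})-\nabla\varphi(x_k)-\nabla^2\varphi(x_k)\Delta x=O(R^{1+t}),$$

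so $\|\nabla L_{k+1}\|\le R_{k+1}$. The errors in the second part of (22) sum to $O(R_0^{2-t})$. Thus $u_{k+1}$ is within $O(R_0^{2-t})$ of $\{\pm e_1,\pm e_2\}$, and (21) holds for $k+1$.

By (21), $\delta_k$ and $\|w_k\|$ are both $\Theta(R_k)$, so (22) gives the order. Finally, $\|\nabla L_{k+1}\|+\|c_{k+1}\|\le2R_{k+1}\le\theta\|c_k\|$. □

In this example $\delta_k$ decreases and every step passes the acceptance test [1, (14)], so the iterates are those of the complete method of [1]. The assumptions of [1, Section 5] hold with $\beta_1=1$, because $\|H_k-W\|=O(R_k)$ and $\|\Delta x\|\ge R_k/2$. Under (8), the order is exactly $\max(1,\frac12+\beta_2)$, which is below the claimed $1+\beta_2$ for every $\beta_2\in(0,1]$.

In particular, convergence is linear for $\beta_2=\frac12$ and of order $\frac32$ for $\beta_2=1$. In the setting of Theorem 4 with $\beta_1=1$, quadratic convergence is guaranteed if and only if $\beta_2\ge\frac32$, which is outside the range allowed in [1].

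### 5.2 Exact system solves

The least-squares form also requires $H_k\succ0$. This has a cost of its own when $W\preceq0$. That case includes square nonsingular systems of equations posed with $f=0$, and many test problems in [1] are systems of equations of this kind.

**Theorem 6** *Let Assumption 5.1 hold with $W\preceq0$. Suppose that (2) is solved exactly and that $H_k\succeq\gamma I$ for some $\gamma>0$. Then $\ln(1/\delta_k)=O(2^{k/2})$, so the R-order is at most $\sqrt2$. If, in addition, $J(x^*)$ has full column rank and the $H_k$ are bounded, then $\ln(1/\delta_k)=\Theta(2^{k/2})$.*

**Proof.** By (4), $\nabla L_{k+1}=(W_k-H_k)\Delta x_k$, where $W_k$ is the mean of $\nabla^2_{xx}L(\cdot,y_{k+1})$ along the step. Since $W_k\to W$, we have $H_k-W_k\succeq\frac12\gamma I$ for large $k$. Thus $\Delta x_k$ and $H_k\Delta x_k$ are both $O(\delta_{k+1})$. The relations $c_k=c_{k+1}+O(\|\Delta x_k\|)$ and $\nabla L_k=J_k^T\Delta y_k-H_k\Delta x_k$ then give, for some $C\ge1$,

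$$\|c_k\|\le C\delta_{k+1},\qquad\delta_k\le C(\|\Delta y_k\|+\delta_{k+1}). \tag{23}$$

Moreover, (5) with $r=0$ gives

$$c_{k+1}=-\delta_k\Delta y_k+O(\|\Delta x_k\|^2). \tag{24}$$

Fix a sufficiently small $\kappa\in(0,1/(4C^2)]$, and suppose that $\delta_{k+1}\le\kappa\delta_k$. Then (23) gives $\|\Delta y_k\|\ge\delta_k/(2C)$. The remainder in (24) is $O(\kappa^2\delta_k^2)$, so $\|c_{k+1}\|\ge\delta_k^2/(4C)$. Using (23) at $k+1$, we conclude that for all large $k$,

$$\delta_{k+1}\ge\kappa\delta_k\qquad\text{or}\qquad\min(\delta_{k+1},\delta_{k+2})\ge\kappa\delta_k^2.$$

Put $a_k:=\ell_k+3\ln(1/\kappa)$. The first alternative gives $a_{k+1}\le\frac43a_k\le\sqrt2\,a_k$. The second gives $\max(a_{k+1},a_{k+2})\le2a_k$. Splitting the iterations into the corresponding blocks of length one or two, we obtain $a_k=O(2^{k/2})$.

Under the additional hypotheses, Lemma 2 applies with $r=0$. The step is $O(\delta_k)$, so $\delta_{k+1}=O(\delta_k)$, and (24) gives $c_{k+1}=O(\delta_k^2)$. By the rank condition, $x_{k+1}-x^*=O(\delta_k^2)$. It follows that $\Delta x_{k+1}$, $\nabla L_{k+2}$ and $c_{k+2}$ are all $O(\delta_k^2)$. Hence $\delta_{k+2}=O(\delta_k^2)$, which gives the lower bound on $\ell_k$. □

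## 6 Discussion

Three features of the method of [1] limit its local speed. The scaling of the stopping test is the easiest to change: taking $p=1+\beta_2$ restores the claimed orders under the hypotheses of Theorem 4. Uniform positive definiteness restricts the order on problems with $W\preceq0$. The zero start has a cost that no stopping rule can remove. In the worst case that cost is a factor of two with exact Hessians, and it grows like $\ln(1/\epsilon)$ in the quasi-Newton setting of Theorem 1. The corrected start avoids it and uses the same number of products per LSMR iteration.

Our bounds on products concern full steps in exact arithmetic. They do not cover the linesearch iterations of [1, Algorithm 2]. Some condition such as $D_N<m$ is necessary, because LSMR terminates within $m$ iterations. With a positive floor $\delta_{\min}$, Theorem 1 still applies, but the lower bound it charges per outer iteration stops growing at a multiple of $\ln(1/\delta_{\min})$.

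We have not run numerical experiments, and we do not claim that these effects explain the failures reported in [1]. It remains open whether an analogue of Theorem 1 holds when linesearch steps are allowed.
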